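# ONE–SIDED OBSERVABILITY, POSITIVE CONTROLLABILITY AND DUALITY FOR PARABOLIC SYSTEMS WITH CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear reaction–diffusion systems with constant coefficients, a diagonal diffusion matrix and Dirichlet conditions on a smooth bounded domain. Under the Kalman rank condition, we bound an adjoint solution, up to finitely many modes, by the integrals of the *positive parts* of its outputs over arbitrary sets of positive measure. We deduce a parabolic version of Brammer's theorem. Nonnegative controls on given measurable sets drive every state exactly to zero, in a large enough time, if and only if the rank condition holds and no real adjoint eigenfunction has nonnegative outputs on these sets. Under the rank condition, we also characterize the Attouch–Brezis type qualification for convex tracking problems with control bounds and a terminal state constraint. When it holds, we obtain necessary and sufficient optimality conditions. The controllability and optimality results extend to on–off controls, the former for small initial states.

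**Key words.** Optimal control, parabolic systems, positive controls, observability, convex duality, qualification conditions.

**AMS subject classifications.** 93B05, 93B07, 49K20, 49N15.

**1. Introduction.** The adjoint state of a convex control problem can be obtained as the dual variable attached to a perturbation of the state equation. D. Azé [4] carried this out under a qualification assumption $(S_Z)$ of Attouch–Brezis type [3]: a positive multiple of each source in a Banach space $Z$ can be compensated by an admissible control. In Remark 2 of [4] the assumption is checked for an elliptic equation with nonnegative controls and one scalar equality constraint on the state. Here we ask when it holds for infinitely many equality constraints, such as the terminal condition $y(T)=0$ for a parabolic system. It then becomes a question of exact controllability with controls of a prescribed sign.

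In finite dimension this question was settled by S. H. Saperstone and J. A. Yorke [22] and by R. F. Brammer [5]. One needs the Kalman rank condition and a sign condition on the real eigenvectors of the adjoint matrix. In infinite dimension, sign constraints have been studied for approximate controllability, see [23] and, for on–off controls, [20]. The exact results of [18], [19] concern target trajectories whose controls stay away from zero, so that small corrections of both signs are allowed. Without sign constraints, null controllability of parabolic systems from open sets is characterized by a rank condition in [1]. Measurable control sets are treated in [2], [25] for one equation and in [9], [6] for coupled systems. All these unconstrained results rest on inequalities involving the *absolute value* of the observed quantity. Nonnegative controls require its *positive part* instead.

In subsection 2.1 we prove such an inequality for system (1) below. For the heat equation it reads
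$$\|w(\tau)\|\le C\int_E w^+\,dx\,dt+C\|Pw(\tau)\|,$$
where $E\subset\Omega\times(0,\tau)$ is any set of positive measure and $P$ is a spectral projection of finite rank. It takes the place of Harnack's inequality, which does not apply to measurable sets or to general systems. The proof combines two classical ideas. By the maximal term method of Wiman and Valiron [11], a rapidly decaying solution has a single decay rate near most times. The complex analytic argument of H. Donnelly and C. Fefferman [7] for the sign of eigenfunctions can then be adapted to it.

In subsection 2.2 we derive the necessary and sufficient condition for null controllability of (1) with nonnegative controls. To our knowledge it is new even for open control sets. In subsection 2.3 we return to $(S_Z)$. The finite codimension assumption of [14] fails for the heat equation with a fixed endpoint ([17], Proposition 6.4), and adjoint states without a terminal value appear in [8], [24]. We show that, under the rank condition, $(S_Z)$ holds in a weighted space exactly when each component of the control is strictly between its bounds, for some feasible control, on some set of positive measure. This set may be far from the final time. Section 3 deals with non convex control sets and costs. Our proofs use analyticity and compactness. They do not cover variable coefficients or semilinear equations, and they give no explicit constants or control time.

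In the sequel $\Omega\subset\mathbb R^d$ is a bounded connected open set with a smooth boundary, and $Q=\Omega\times(0,T)$. The space $H=L^2(\Omega)^n$ has norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. We fix $D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ with all $\delta_i>0$, a real $n\times n$ matrix $A$, and a real matrix $B$ with columns $b_1,\dots,b_m\in\mathbb R^n$. We also fix sets $\omega_1,\dots,\omega_m\subset\Omega$ of positive measure. The state equation is
$$Ly:=y_t-D\Delta y-Ay=Bu,\qquad y=0\ \text{on }\partial\Omega,\qquad y(0)=y_0, \tag{1}$$
where $u_k$ vanishes outside $Q_k=\omega_k\times(0,T)$. All solutions are mild solutions with Dirichlet conditions. We set
$$\mathcal U_{\rm ad}=\{u\in L^\infty(Q)^m:\ 0\le u_k\le 1_{Q_k}\ \text{for all }k\}.$$

Let $(e_j)$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with nondecreasing eigenvalues $\lambda_j\ge cj^{2/d}$. We write $P_J$ for the projection of $H$ on the modes $j\le J$, and $G_j=\lambda_jD-A^*$. The solutions of
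$$w_t-D\Delta w=A^*w,\qquad w(0)\in H \tag{2}$$
are $w=\sum_j w_j(t)e_j$ with $w_j(t)=e^{-tG_j}w_j(0)$. The semigroup is compact, and it is invertible on each space $P_JH$. The rank condition of [1] is
$$\mathrm{rank}\,[B,\ G_j^*B,\ \dots,\ (G_j^*)^{n-1}B]=n\quad\text{for all }j. \tag{Kal}$$

We denote by $\mathbb D$ the closed unit disc of $\mathbb C$ and set $I=[-1,1]$. For a function $f$ of one variable we set $|f|_t=\max_{0\le l<n}|f^{(l)}(t)|$.

Let us recall two known facts. The first is the spectral inequality of Lebeau and Robbiano, in the form given in [13]. The second follows from the interior estimates for the harmonic function $e_j(x)e^{s\sqrt{\lambda_j}}$, see also [7].

**Theorem 1.1.** (i) *For each nonempty open set $O\subset\Omega$ there is $C$ such that $\|f\|_{L^2(\Omega)}\le Ce^{C\sqrt\lambda}\|f\|_{L^2(O)}$ for all $\lambda>0$ and all $f\in\mathrm{span}\{e_j:\lambda_j\le\lambda\}$.*

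(ii) *For each $x_0\in\Omega$ there are $\rho\in(0,1)$ and $C$ such that $x_0+5\rho I^d\subset\Omega$ and every $e_j$ extends holomorphically to $x_0+5\rho\mathbb D^d$, with $|e_j|\le Ce^{C\sqrt{\lambda_j}}$ there.*

For $\mathrm{Re}\,\zeta\ge0$ one has $\|e^{-\zeta G_j}\|\le\exp(\|A\||\zeta|-\lambda_j\min_i\delta_i\,\mathrm{Re}\,\zeta)$. By (ii), the solutions of (2) are therefore real analytic on $\Omega\times(0,\infty)$.

**2. The convex case.**

**2.1. One–sided observability.** We begin with a variant of the lemma on holomorphic functions used in [7].

**Lemma 2.1.** *Let $\nu\ge1$ be an integer, let $\kappa,R\ge1$ and let $\eta>0$. There is $C_0$ with the following property. Let $N\ge2R$ and let $\Phi$ be holomorphic near $4\mathbb D^\nu$, with*
$$\max_{4\mathbb D^\nu}|\Phi|\le e^{\kappa N},\qquad \max_{\mathbb D^\nu}|\Phi|\ge e^{-\kappa N}. \tag{3}$$
*Then all $x\in I^\nu$ outside a set of measure at most $\eta$ satisfy*
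$$|\Phi(x)|\ge e^{-C_0N},\qquad \max_{\zeta\in R\mathbb D^\nu}|\Phi(x+\zeta/N)|\le C_0|\Phi(x)|. \tag{4}$$

**Proof.** Let first $f$ be holomorphic near $4\mathbb D$ with $|f|\le1$ on $4\mathbb D$. Let $|a|\le2$ and $\beta=-\log|f(a)|$. We claim that, for $|\zeta|\le1$,
$$\int_I-\log|f(s+\zeta)|\,ds\le C\beta, \tag{5}$$
and, if moreover $\zeta\notin\mathbb R$,
$$\int_I\big|\log|f(s+\zeta)|-\log|f(s)|\big|^{1/2}ds\le C(\beta|\zeta|)^{1/2}. \tag{6}$$

We may assume $\beta<\infty$. In the disc $|z|<4$, the function $-\log|f|$ is the sum of a nonnegative harmonic function and of the Green functions with poles at the zeros of $f$. Evaluating at $a$, we see that there are at most $C\beta$ zeros $z_l$ with $|z_l|<3$. Harnack's inequality applied to the remaining terms gives
$$\log|f(z)|=\sum_l\log|z-z_l|+h(z),\qquad |h|+|\nabla h|\le C\beta\ \text{ on }2\mathbb D.$$
This proves (5).

Let $\sigma$ be the sum of the uniform probability measures on the segments $[z_l-\zeta,z_l]$. These segments meet $\mathbb R$ in a finite set. Off this set, the difference in (6) is at most
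$$C\beta|\zeta|+|\zeta|\,\Big|\int\frac{d\sigma(z)}{s-z}\Big|$$
in modulus. We now use Kolmogorov's argument. If the part $\sigma_-$ of $\sigma$ in the lower half plane is nonzero, then $\Psi(s)=i\int(s-z)^{-1}d\sigma_-(z)$ has positive real part in the upper half plane. Thus $\mathrm{Re}\sqrt\Psi$ is a positive harmonic function which is at least $|\Psi|^{1/2}/\sqrt2$. It dominates the Poisson integral of its boundary values, so that
$$\int_I|\Psi|^{1/2}ds\le C|\Psi(i)|^{1/2}\le C\beta^{1/2}.$$
The other part of $\sigma$ is treated symmetrically, and (6) follows.

Now set $U=\kappa N-\log|\Phi|\ge0$. Applying (5) in each variable in turn, we get
$$\int_{I^\nu}U(x+\zeta)\,dx\le C\min_{\mathbb D^\nu}U\le C\kappa N\quad\text{for all }\zeta\in\mathbb D^\nu. \tag{7}$$
For the almost all $x$ with $\Phi(x)\ne0$, set $V(x,\zeta)=\log^+|\Phi(x+\zeta/N)/\Phi(x)|$. Let $\zeta\in2R\mathbb D^\nu$ have no real coordinate, and pass from $x$ to $x+\zeta/N$ one coordinate at a time. At each step apply (6), choosing $a\in I$ so that $\beta$ is at most the mean of $U$ on the segment under consideration. Integrating in the other variables and using the Cauchy–Schwarz inequality and (7), we obtain
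$$\int_{I^\nu}V(x,\zeta)^{1/2}dx\le C(\kappa R)^{1/2}.$$

The function $V(x,\cdot)$ is nonnegative, locally Lipschitz and subharmonic. By the local maximum principle with exponent $1/2$ ([10], Theorem 4.1), the maximum of $V(x,\cdot)^{1/2}$ on $R\mathbb D^\nu$ is at most a constant times its mean on $2R\mathbb D^\nu$. Hence
$$\int_{I^\nu}\max_{\zeta\in R\mathbb D^\nu}V(x,\zeta)^{1/2}dx\le C(\kappa R)^{1/2}.$$
Chebyshev's inequality, applied to this bound and to (7) with $\zeta=0$, gives (4). ∎

**Lemma 2.2.** *There is $R\ge1$, depending only on $D$ and $d$, such that every nonzero real valued, real analytic solution of $\prod_{i=1}^n(1+\delta_i\Delta)W=0$ on $(-R,R)^d$ takes a positive value.*

**Proof.** Let $r_i$ be the first zero of the radial solution of $(1+\delta_i\Delta)v=0$ with $v(0)=1$. Let $\sigma_i$ be the uniform probability measure on the sphere of radius $r_i$, and set $R=1+\sum r_i$. The mean value formula gives $v*\sigma_i=0$ for every solution $v$ of $(1+\delta_i\Delta)v=0$. Removing one factor of the equation at a time, we get $W*\sigma_1*\dots*\sigma_n=0$ on the unit ball. If $W\le0$, then $W$ vanishes on a translate of this ball, hence everywhere. ∎

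**Theorem 2.3.** *Let $0<\tau\le T$.*

(a) *Let $b\in\mathbb R^n$, let $\gamma\ge0$ and let $E\subset\Omega\times(0,\tau)$ have positive measure. There are $C$ and $J$ such that every solution of (2) satisfies*
$$\sup_{j}\ \sup_{\tau\le t\le T}\lambda_j^\gamma\,|b\cdot w_j|_t\le C\int_E(b\cdot w)^+dx\,dt+C\|P_Jw(\tau)\|. \tag{8}$$

(b) *Assume (Kal) and let $E_1,\dots,E_m\subset\Omega\times(0,\tau)$ have positive measure. There are $C$ and $J$ such that every solution of (2) satisfies*
$$\|w(\tau)\|\le C\sum_{k=1}^m\int_{E_k}(b_k\cdot w)^+dx\,dt+C\|P_Jw(\tau)\|. \tag{9}$$

**Proof.** Shrinking $E$, we may assume that $E\subset(x_0+\rho I^d)\times(0,\tau')$, with $\tau'<\tau$ and $x_0,\rho$ as in Theorem 1.1. Set $F=b\cdot w$ and $f_j=b\cdot w_j$. We may assume $F\not\equiv0$. The constants below do not depend on $w$.

*Step 1. The maximal term.* The polynomial $\chi(s,\lambda)=\det(s+\lambda D-A^*)$ has total degree $n$ and principal part $\prod_i(s+\delta_i\lambda)$. By the Cayley–Hamilton theorem,
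$$\chi(\partial_t,\lambda_j)f_j=0,\qquad \chi(\partial_t,-\Delta)F=0. \tag{10}$$
Since $D$ is diagonal, each root of $\chi(\cdot,\lambda_j)$ lies within $\|A\|$ of a point $-\delta\lambda_j$, where $\delta$ is an eigenvalue of $D$. We index these points by $\alpha=(\delta,j)$, with $\delta$ running through the distinct eigenvalues, and we set $\mu_\alpha=\delta\lambda_j$.

For $j$ large, the points $-\delta\lambda_j$ are at mutual distance at least $2\|A\|+2$. Grouping the exponents of $f_j$ accordingly, we write $f_j=\sum_\delta f_{(\delta,j)}$. The Laplace transform of $f_j(t+\cdot)$ is a rational function with denominator $\chi(\cdot,\lambda_j)$. On the circle $|s+\mu_\alpha|=\|A\|+1$, the denominator has modulus at least $1$ and the numerator has modulus at most $C\lambda_j^{n-1}|f_j|_t$. Inverting the transform along this circle gives $|f_\alpha|_t\le C\lambda_j^{2n}|f_j|_t$. For the finitely many other $j$, we take one $f_{(\delta,j)}$ equal to $f_j$ and the others equal to zero.

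Write $f_\alpha=e^{-\mu_\alpha t}g_\alpha$ and $c_\alpha=|g_\alpha|_0$. Each $g_\alpha$ solves a monic linear equation of order $n$ whose constant coefficients are bounded independently of $\alpha$. Hence $C^{-1}c_\alpha\le|g_\alpha|_\zeta\le Cc_\alpha$ for complex $|\zeta|\le T+5$. For $0\le t\le T$ it follows that
$$C^{-1}\lambda_j^{-3n}\max_{\alpha=(\delta,j)}c_\alpha e^{-\mu_\alpha t}\le|f_j|_t\le C\lambda_j^{n}\max_{\alpha=(\delta,j)}c_\alpha e^{-\mu_\alpha t}, \tag{11}$$
where the maxima are taken over $\delta$. In particular $c_\alpha$ grows at most polynomially in $\mu_\alpha$. For $t>0$ we can therefore define
$$M(t)=\max_\alpha c_\alpha e^{-\mu_\alpha t}.$$
Let $\mu(t)$ be the largest $\mu_\alpha$ for which the maximum is attained. Both $M$ and $\mu$ are nonincreasing, and $(\log M)'=-\mu$ almost everywhere.

We shall prove that there is $\mu_*$, independent of $w$, such that
$$\mu(\tau')\ge\mu_*\quad\Longrightarrow\quad M(\tau')\le\int_EF^+dx\,dt. \tag{12}$$
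This gives (a). Indeed, by (11) and $\tau'<\tau$, the left side of (8) is at most $CM(\tau')$. If $\mu(\tau')<\mu_*$, the maximal term belongs to a fixed finite set of modes, so that $M(\tau')\le C\|P_Jw(\tau)\|$.

Suppose that (12) fails for every $\mu_*$. Then there is a sequence of solutions with
$$\mu(\tau')\to\infty,\qquad M(\tau')=1,\qquad \int_EF^+dx\,dt\le1. \tag{13}$$
We omit the index of the sequence and work with its sufficiently late terms.

*Step 2. Regular times.* For $t\in(0,\tau']$ write $\mu=\mu(t)$, $h=\mu^{-1/3}$ and $N=\mu^{1/2}$. We call $t$ regular if $[t-5h,t+5h]\subset(0,\tau']$ and $|\mu(s)-\mu|\le\mu^{5/6}$ for all $s$ in this interval.

For each integer $l$, the set $\{t\in(0,\tau']: l\le10\mu(t)^{1/6}<l+1\}$ is an interval, possibly empty. Its points at distance more than $500\,l^{-2}$ from both ends are regular. Only integers $l>10\mu(\tau')^{1/6}-1$ occur, so the measure of the set of non regular times tends to zero.

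At a regular time we have, since $h\mu^{5/6}=N$,
$$M(t\pm5h)\le M(t)e^{\mp5h\mu+5N}. \tag{14}$$
Comparing each term with $M(t+5h)$ or with $M(t-5h)$, we deduce
$$c_\alpha e^{-\mu_\alpha t}\le M(t)\,e^{5N-5h|\mu_\alpha-\mu|}\quad\text{for all }\alpha. \tag{15}$$

We now choose $t$. By the strong density theorem ([21], Chapter IV) and Egorov's theorem, there is $E'\subset E$ of positive measure with the following property. The relative measure of $E$ in boxes with sides parallel to the axes, centered at points of $E'$, tends uniformly to $1$ as their diameter tends to $0$.

Apply the theorems of Lebesgue and Egorov to the measure of the time sections of $E'$. We find $\eta>0$ and a set of times of positive measure such that, for these times $t$ and all $h$ below a fixed threshold,
$$\big|\{(z,\sigma)\in I^{d+1}:(x_0+\rho z,t+h\sigma)\in E'\}\big|>\eta. \tag{16}$$
This set of times depends only on $E$. For each late term of the sequence it therefore contains a regular time $t$, which we fix. Observe that $\mu=\mu(t)\to\infty$.

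*Step 3. A holomorphic function.* Set
$$\Phi(z,\sigma)=M(t)^{-1}e^{\mu h\sigma}F(x_0+\rho z,\ t+h\sigma).$$
It is holomorphic near $4\mathbb D^{d+1}$. We claim that it satisfies (3) with a fixed $\kappa$.

By (15) and Theorem 1.1 (ii), the term of index $\alpha$ in $\Phi$ is bounded on $4\mathbb D^{d+1}$ by
$$C\exp\big(5N-h|\mu_\alpha-\mu|+C\sqrt{\mu_\alpha}\big).$$
There are at most $C\mu^{d/2}$ terms with $\mu_\alpha\le2\mu$, and they contribute at most $e^{CN}$. If $\mu_\alpha>2\mu$, then $h|\mu_\alpha-\mu|\ge\mu_\alpha^{2/3}/2$. The moduli of these terms add up to at most $e^{-\mu^{2/3}/4}$. This proves the upper bound in (3).

Let $(\delta,j)$ be the index of a maximal term at time $t$ with $\delta\lambda_j=\mu$. By (11) and Cauchy's inequalities, there is a complex $\zeta$ with $|\zeta|\le1/\mu$ and $|f_j(t+\zeta)|\ge\mu^{-C}M(t)$. Take $\sigma=\zeta/h\in\mathbb D$, and consider the part of $\Phi(\cdot,\sigma)$ formed by the eigenfunctions with eigenvalue at most $2\mu/\min_i\delta_i$. One of its coefficients has modulus at least $\mu^{-C}/e$. By Theorem 1.1 (i), this part has modulus at least $e^{-CN}$ at some point of $I^d$. The remaining part is at most $e^{-\mu^{2/3}/4}$, which is negligible because $\mu^{2/3}/N\to\infty$. This proves the lower bound in (3).

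*Step 4. Passage to the limit.* Let $R$ be given by Lemma 2.2, and apply Lemma 2.1 with $\nu=d+1$ and radius $R/\rho$. By (16) there is $(z_1,\sigma_1)\in I^{d+1}$ satisfying (4) and such that
$$(x_1,t_1):=(x_0+\rho z_1,\ t+h\sigma_1)\in E'.$$
The functions
$$W(X,\Theta)=\Phi\Big(z_1+\frac X{\rho N},\ \sigma_1+\frac\Theta N\Big)\Big/|\Phi(z_1,\sigma_1)|$$
are bounded by $C_0$ on $R\mathbb D^d\times\mathbb D$. They are real at real points, and $|W(0,0)|=1$. Moreover
$$F\Big(x_1+\frac XN,\ t_1+\frac{h\Theta}N\Big)=M(t)\,|\Phi(z_1,\sigma_1)|\,e^{-\mu h(\sigma_1+\Theta/N)}\,W(X,\Theta). \tag{17}$$
Since $N/h=\mu^{5/6}$, equation (10) becomes
$$\mu^{-n}\chi\big(-\mu+\mu^{5/6}\partial_\Theta,\ -\mu\Delta_X\big)W=0.$$

By Montel's theorem a subsequence converges, locally uniformly in the open polydisc, to a function $W_\infty$. It satisfies $|W_\infty(0,0)|=1$ and $\prod_i(1+\delta_i\Delta_X)W_\infty=0$. By Lemma 2.2, $W_\infty(\cdot,0)$ takes a positive value. Along the subsequence we thus have $W\ge c>0$ on a fixed nonempty open subset of $(-R,R)^d\times(-1,1)$.

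Since $(x_1,t_1)\in E'$, the set $E$ eventually contains at least half of the image of this open set under the change of variables in (17). By (4) and (17),
$$\int_EF^+dx\,dt\ge c\,hN^{-d-1}M(t)\,e^{-C_0N-2\mu h}.$$
On the other hand, (14) gives $1=M(\tau')\le M(t)e^{-5\mu h+5N}$. Hence
$$\int_EF^+dx\,dt\ge c\,hN^{-d-1}\exp\big(3\mu^{2/3}-(C_0+5)\mu^{1/2}\big)\longrightarrow\infty,$$
which contradicts (13). This proves (a).

*Step 5. Proof of* (b). Write the matrix in (Kal) as $\mathcal K(\lambda_j)$, where $\mathcal K(\lambda)$ has polynomial entries. The polynomial $\det(\mathcal K\mathcal K^*)$ is positive at every $\lambda_j$, hence bounded below by a positive constant on this sequence. Cramer's rule gives $|\xi|\le C\lambda_j^{\gamma_0}|\mathcal K(\lambda_j)^*\xi|$ for some $\gamma_0$ and all $\xi\in\mathbb R^n$. Up to sign, the entries of $\mathcal K(\lambda_j)^*w_j(\tau)$ are the derivatives at $\tau$ of the functions $b_k\cdot w_j$. Therefore
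$$|w_j(\tau)|\le C\lambda_j^{\gamma_0}\max_k|b_k\cdot w_j|_\tau .$$
We apply (a) to each pair $(b_k,E_k)$ with $\gamma=\gamma_0+d$, and sum the squares over $j$. ∎

**Remark 1.** The last term of (9) cannot be dropped in general, as the solution $w=-e^{-\lambda_1t}|e_1|$ of the heat equation shows. Since (Kal) is unchanged when $b_k$ is replaced by $-b_k$, any of the positive parts in (9) may be replaced by a negative part.

We now put (9) in the form needed for control. Let $\mathcal Q$ be the space of solutions $q\in C([0,T);H)$ of $-q_t-D\Delta q=A^*q$, with no condition at $t=T$. Let $\mathcal Q_0$ be the subspace of those which are continuous on $[0,T]$. Given $\hat u\in\mathcal U_{\rm ad}$, set
$$\Gamma(q)=\sum_k\int_{Q_k}\big(\hat u_k\,(b_k\cdot q)^++(1-\hat u_k)(b_k\cdot q)^-\big)dx\,dt\in[0,\infty].$$

**Corollary 2.4.** *Assume (Kal), and assume that $\Gamma(q)>0$ for all nonzero $q\in\mathcal Q$. Then for each $t_0\in[0,T)$ there is $r>0$ with the following property. If $\xi\in H$, if $g\in L^2(0,T;H)$ vanishes on $(t_0,T)$, and if $\|\xi\|+\|g\|_{L^2(0,T;H)}\le r$, then there is $u\in\mathcal U_{\rm ad}$ such that the solution of*
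$$Lz=B(u-\hat u)+g,\qquad z(0)=\xi$$
*satisfies $z(T)=0$.*

**Proof.** Let $t\in[t_0,T)$. For each $k$, one of the sets $\{\hat u_k\ge1/2\}$, $\{\hat u_k\le1/2\}$ meets $\omega_k\times(t,T)$ in a set of positive measure. Reverse time in (9), and use Remark 1 and the invertibility of the flow on $P_JH$. This gives
$$\|q(t)\|\le C_t\big(\Gamma(q)+\|q(t_0)\|\big)\quad\text{for all }q\in\mathcal Q_0. \tag{18}$$

We claim that $\|q(t_0)\|\le C\Gamma(q)$ on $\mathcal Q_0$. Otherwise there is a sequence with $\|q_l(t_0)\|=1$ and $\Gamma(q_l)\to0$. By (18) it is bounded at each time $t<T$. Since the semigroup is compact, a diagonal subsequence converges in $C([0,t];H)$ for all $t<T$. Its limit $q\in\mathcal Q$ satisfies $\|q(t_0)\|=1$ and $\Gamma(q)=0$, a contradiction.

It follows that $\|q(t)\|\le C\Gamma(q)$ on $[0,t_0]$. For $r$ small and every $q\in\mathcal Q_0$ we then have
$$\min_{u\in\mathcal U_{\rm ad}}\langle z(T),q(T)\rangle=\langle\xi,q(0)\rangle+\int_0^{t_0}\langle g,q\rangle dt-\Gamma(q)\le0.$$
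The attainable values $z(T)$ form a weakly compact convex set, and $q(T)$ is arbitrary in $H$. By the separation theorem this set contains $0$. ∎

**2.2. Application to controllability with nonnegative controls.** By a real eigenfunction we mean a nonzero real $\psi\in(H^2(\Omega)\cap H^1_0(\Omega))^n$ such that $-D\Delta\psi-A^*\psi=\mu\psi$ for some $\mu\in\mathbb R$. The counterpart of Brammer's condition is
$$\text{no real eigenfunction satisfies } b_k\cdot\psi\ge0\ \text{ a.e. on }\omega_k\ \text{ for all }k. \tag{Br}$$

**Theorem 2.5.** *The following assertions are equivalent for system (1).*

(i) *Conditions (Kal) and (Br) hold.*

(ii) *There are $T$ and $C$ such that every $y_0\in H$ is driven to $y(T)=0$ by a control with $0\le u_k\le C\|y_0\|\,1_{Q_k}$ for all $k$.*

(iii) *Every $y_0\in H$ is driven to $0$, in a finite time which may depend on $y_0$, by a square integrable control with nonnegative components.*

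**Proof.** Clearly (ii) implies (iii). Assume (iii). If $\psi$ violates (Br), then $e^{\mu t}\langle y(t),\psi\rangle$ is nondecreasing along every trajectory, so $y_0=\psi$ cannot be driven to $0$. If (Kal) fails at $j$, the $j$-th coefficient of $y$ solves a finite dimensional system $y_j'+G_j^*y_j=Bv$ which is not null controllable. Thus (i) holds.

Assume (i) and take $\hat u=0$. If the hypothesis of Corollary 2.4 holds for one value of $T$, then (ii) follows by homogeneity. Suppose that it fails for all $T$. Reversing time, we get for each $T>2$ a nonzero solution $w^T$ of the equation in (2) on $(0,T]$, with $b_k\cdot w^T\ge0$ on $\omega_k\times(0,T)$ for all $k$.

Each mode evolves invertibly, so we may normalize by $\|w^T(2)\|=1$. Apply (9) to $-w^T(\cdot+1/2)$, with $\tau=1/2$ and $E_k=\omega_k\times(0,1/2)$. We obtain
$$\|w^T(1)\|\le C\|P_Jw^T(1)\|\le C',$$
uniformly in $T$. By compactness, $w^T(2)$ converges along a sequence $T\to\infty$. The limit is the initial value of a nonzero solution $w$ of (2) such that
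$$b_k\cdot w(t)\ge0\quad\text{a.e. on }\omega_k,\ \text{for all }t\ge0\text{ and all }k. \tag{19}$$

We conclude as in finite dimension [5]. Let $\mu_0$ be the smallest real part of the exponents $\mu$ of the terms $t^le^{-\mu t}$ which occur in $w$. All but finitely many modes contribute together $O(e^{-(\mu_0+1)t})$ in $H$. The Jordan forms of the remaining matrices $G_j$ give an integer $l\ge0$ such that, as $t\to\infty$,
$$w(t)=t^le^{-\mu_0t}\big(\psi(t)+o(1)\big),\qquad \psi(t)=\sum_\theta e^{-i\theta t}\psi_\theta .$$
Here the sum is finite and nonzero, and $-D\Delta\psi_\theta-A^*\psi_\theta=(\mu_0+i\theta)\psi_\theta$.

By almost periodicity, every value $\psi(t)$ is a limit of values $\psi(t')$ with $t'\to\infty$. Hence $\psi(t)$ is real and satisfies the sign conditions (19). So does its mean value $\psi_0$, and (Br) gives $\psi_0=0$. The almost periodic function $t\mapsto\int_{\omega_k}b_k\cdot\psi(t)\,dx$ is thus nonnegative with mean zero, so it vanishes. It follows that $b_k\cdot\psi_\theta=0$ a.e. on $\omega_k$, and then on $\Omega$ by analyticity. Each coefficient $\xi_j$ of $\psi_\theta$ therefore satisfies $B^*\xi_j=0$ and $G_j\xi_j=(\mu_0+i\theta)\xi_j$. By (Kal) all the $\psi_\theta$ vanish, a contradiction. ∎

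**Remark 2.** Under (Kal), condition (Br) concerns only finitely many eigenvalues. Indeed $P_J\psi=0$ when $\mu$ is large, and then (9) applied to $-e^{-\mu t}\psi$ shows that $\psi$ cannot violate (Br).

**Example 2.1.** Let $D$ be the identity and let $m=1$. Then (Kal) is the usual rank condition for $(A,b_1)$. If $A$ has no real eigenvalue, there is no real eigenfunction. If $A^*$ has a real eigenvector $\xi$, one of $\pm\xi e_1$ violates (Br). Hence a single nonnegative control, on any set of positive measure, drives the system to rest if and only if $(A,b_1)$ satisfies the rank condition and $A$ has no real eigenvalue. This is the criterion of [22]. It holds for instance for
$$\partial_ty_1-\Delta y_1=-y_2+u,\qquad \partial_ty_2-\Delta y_2=y_1,\qquad u\ge0.$$
The time cannot be arbitrarily small. Taking $e_1>0$, the quantity $e^{\lambda_1t}\,b_1\cdot e^{-tA}\int_\Omega y(t)e_1\,dx$ is nondecreasing as long as $b_1\cdot e^{-tA}b_1>0$.

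**Example 2.2.** Consider the heat equation on $(0,\pi)$, heated on $\omega_1$ and cooled on $\omega_2$. Thus $n=1$, $b_1=1$ and $b_2=-1$. Let $\omega_1=(0,a)\cup(\pi-a,\pi)$ with $0<a<\pi/2$, and let $\omega_2\subset(\pi/3,2\pi/3)$ have positive measure. Null controllability holds if and only if $a>\pi/3$. Indeed, for $a\le\pi/3$ the function $\sin3x$ violates (Br). For $a>\pi/3$, only the multiples of $\sin x$ keep one sign on $\omega_1$, and they have the same sign on $\omega_2$.

**2.3. Application to problems with a terminal state constraint.** Let $K\subset H$ be closed and convex, for instance a single point. Let $y_0\in H$, let $f,z_d\in L^2(0,T;H)$, and let $\ell_k:[0,1]\to\mathbb R$ be convex and continuous. We minimize
$$\mathcal J(y,u)=\frac12\int_0^T\|y-z_d\|^2dt+\sum_k\int_{Q_k}\ell_k(u_k)\,dx\,dt \tag{20}$$
over the feasible pairs, namely those which satisfy
$$Ly=Bu+f+g,\qquad y(0)=y_0,\qquad y(T)\in K,\qquad u\in\mathcal U_{\rm ad} \tag{21}$$
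with $g=0$. Other constant bounds on the controls reduce to this case by changing $B$ and $f$.

Following [4], we regard $g$ as a perturbation and denote by $\varphi(g)$ the infimum of (20) under (21). A weight is a measurable function $\varrho\ge1$ which is bounded on $[0,t]$ for each $t<T$. It defines the Hilbert space $Z=\{g:\varrho g\in L^2(0,T;H)\}$, which is continuously and densely embedded in $L^2(0,T;H)$. The qualification assumption of [4] reads
$$Z\subset\mathbb R_+(\mathrm{dom}\,\varphi). \tag{$S_Z$}$$
We compare it with the following condition:
$$\text{for each }k,\text{ some feasible control has }0<u_k<1\text{ on a set of positive measure.} \tag{22}$$
Taking midpoints, we see that (22) holds as soon as no component of the control is uniquely determined by the constraints.

**Theorem 2.6.** *Assume (Kal) and assume that a feasible pair exists. Then $(S_Z)$ holds for some weight if and only if (22) holds. In that case a feasible pair $(\bar y,\bar u)$ is optimal if and only if there is $p\in C([0,T);H)$ such that*
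$$-p_t-D\Delta p=A^*p+\bar y-z_d, \tag{23}$$
$$\bar u_k(x,t)\ \text{minimizes}\ v\mapsto\ell_k(v)+v\,b_k\cdot p(x,t)\ \text{on }[0,1],\ \text{a.e. on }Q_k,\ \text{for all }k, \tag{24}$$
$$\limsup_{t\uparrow T}\,\langle p(t),y(t)-\bar y(t)\rangle\le0\quad\text{for every feasible pair }(y,u). \tag{25}$$

**Proof.** Assume (22), and let $\hat u$ be the average of the $m$ controls which it provides. Then $\hat u$ is feasible, and each $\hat u_k$ lies in $(0,1)$ on a set of positive measure. If $q\in\mathcal Q$ and $\Gamma(q)=0$, each $b_k\cdot q$ vanishes on such a set, hence on $Q$ by analyticity. Differentiating its Fourier coefficients in time and using (Kal), we get $q=0$. So Corollary 2.4 applies.

For $i\ge0$ let $t_i=T(1-2^{-i})$, and let $r_i\le1$ be the radius given by the corollary for the time $t_i$. For $i\ge1$ set $\varrho=2^i/r_i$ on $[t_{i-1},t_i)$. If $\|g\|_Z\le1$, then
$$g=\sum_{i\ge1}2^{-i}g^i,\qquad g^i=2^ig\,1_{[t_{i-1},t_i)},\qquad \|g^i\|_{L^2(0,T;H)}\le r_i.$$
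Let $u^i$ be the control which the corollary associates with $g^i$ and $\xi=0$. With the source $g$, the admissible control $\sum2^{-i}u^i$ produces the same terminal state as $\hat u$ does without it. Thus $\mathrm{dom}\,\varphi$ contains the unit ball of $Z$, which proves $(S_Z)$. Since $\mathcal U_{\rm ad}$ is bounded, $\varphi$ is also bounded on this ball.

Conversely, assume $(S_Z)$ for some weight. Fix $k$ and a feasible control $u$. We may suppose that $u_k$ takes only the values $0$ and $1$. Let $v_k=1-2u_k$ on $\omega_k\times(0,T/2)$, and let $v$ vanish elsewhere and in the other components. Then $Bv\in Z$. As $\mathrm{dom}\,\varphi$ is convex and contains $0$, there are $\varepsilon\in(0,1)$ and a control $u'$ satisfying (21) with $g=\varepsilon Bv$. The control $\frac12(u'+u+\varepsilon v)$ is feasible, and its $k$-th component lies in $(0,1)$ on $\omega_k\times(0,T/2)$. This proves (22).

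Now let $(\bar y,\bar u)$ be optimal, and let $Z$ be the space built above. The convex function $\varphi$ is bounded near $0$ in $Z$, so it has a subgradient $p$ at $0$, with $p/\varrho\in L^2(0,T;H)$. This means that
$$\mathcal J(y,u)\ge\mathcal J(\bar y,\bar u)+\int_0^T\langle p,g\rangle dt\quad\text{whenever }g\in Z\text{ and (21) holds.} \tag{26}$$

First take $u=\bar u$ and $y=\bar y+\varepsilon\theta(t)\xi e_j$, with $\theta\in C_c^\infty(0,T)$ and $\xi\in\mathbb R^n$. Letting $\varepsilon\to0$ from both sides, we obtain (23) for each Fourier coefficient. Since $p(t)\in H$ for almost every $t$, the function $p$ is a mild solution on $[0,T)$.

Next take $y=\bar y$ and $g=B(\bar u-u)$, where $u\in\mathcal U_{\rm ad}$ equals $\bar u$ near $t=T$. Then (26) gives (24) by localization.

Finally let $(y,u)$ be feasible and let $t+\varepsilon<T$. Let $\theta$ be continuous, equal to $0$ before $t$, equal to $1$ after $t+\varepsilon$, and affine in between. Apply (26) to
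$$\big(\bar y+\theta(y-\bar y),\ \bar u+\theta(u-\bar u)\big),\qquad g=\theta'(y-\bar y).$$
Letting $\varepsilon\to0$, we find that $\langle p(t),y(t)-\bar y(t)\rangle$ is at most the difference of the costs of $(y,u)$ and $(\bar y,\bar u)$ on $(t,T)$. This difference tends to $0$ as $t\uparrow T$, whence (25).

For sufficiency, let $(y,u)$ be feasible. By (24), the difference of the costs of $(y,u)$ and $(\bar y,\bar u)$ on $(0,t)$ is at least
$$\int_0^t\big(\langle\bar y-z_d,y-\bar y\rangle-\langle p,B(u-\bar u)\rangle\big)ds.$$
By (23) this equals $-\langle p(t),y(t)-\bar y(t)\rangle$. We let $t\uparrow T$ and use (25). ∎

**Remark 3.** For the heat equation with one control, (Kal) is automatic. Every optimal pair therefore has an adjoint state as soon as there are two feasible controls. It matters here that the control depends on $x$, as the following example shows.

Consider $y_t-y_{xx}=u(t)\,x$ on $(0,\pi)$, with $y_0=0$ and $0\le u(t)\le1$. Let $\bar u=1/2$ on $(0,T/2)$ and $\bar u=1$ on $(T/2,T)$, and take $K=\{\bar y(T)\}$. The analogue of (22) holds. Any feasible $u$ satisfies
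$$\int_0^T(\bar u-u)e^{j^2(t-T/2)}dt=0\quad\text{for all }j.$$
Letting $j\to\infty$ shows that $u=1$ on $(T/2,T)$. Thus $\bar u$ minimizes $\frac12\int_0^T\|y-\bar y\|^2dt+\int_0^T(u-\frac12)^2dt$. No adjoint state exists, since the minimum condition would make $\bar u$ continuous.

**3. Extension to non convex control sets and costs.** Theorem 2.3 also allows us to remove convexity in the control without changing the terminal state. We use the extreme point proof of Lyapunov's theorem due to J. Lindenstrauss [16], whose infinite dimensional form is in [12] and [15].

**Lemma 3.1.** *Let $b\in\mathbb R^n$, $a\in L^\infty(Q)$ and $h_0,\dots,h_r\in L^1(Q)$. For each measurable $\theta:Q\to[0,1]$ there is a measurable $\theta':Q\to\{0,1\}$ such that $\int_Q(\theta'-\theta)h_i\,dx\,dt=0$ for all $i$, and such that the solution of $Lz=(\theta'-\theta)a\,b$, $z(0)=0$, satisfies $z(T)=0$.*

**Proof.** The functions $\theta':Q\to[0,1]$ which satisfy these linear conditions form a nonempty convex weak$^*$ compact set. Let $\theta'$ be an extreme point. Suppose that $\varepsilon\le\theta'\le1-\varepsilon$ on a set $E$ of positive measure, for some $\varepsilon>0$. It suffices to show that the space
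$$\Big\{v\in L^\infty(E):\ \int_Ev\,a\,(b\cdot q)\,dx\,dt=0\ \text{ for all }q\in\mathcal Q_0\Big\}$$
has infinite dimension. It then contains a nonzero $v$ orthogonal to all the $h_i$, and small multiples of $\pm v$ can be added to $\theta'$, contradicting extremality.

This is clear if $a=0$ a.e. on $E$. Otherwise we shrink $E$ so that $|a|$ is bounded below on it, and we may then assume $a=1$. Reverse time, so that $\mathcal Q_0$ becomes the space of solutions of (2). Choose $\tau$ such that $E_-=E\cap\{t<\tau\}$ and $E_+=E\cap\{t>\tau\}$ both have positive measure. By (8) with $\gamma=d$, each $v\in L^\infty(E_+)$ satisfies
$$\Big|\int_{E_+}v\,(b\cdot w)\,dx\,dt\Big|\le C\|v\|_\infty\Big(\int_{E_-}|b\cdot w|\,dx\,dt+\|P_Jw(\tau)\|\Big).$$
By the Hahn–Banach theorem, $v$ has a bounded extension to $E$ for which $\int_Ev\,(b\cdot w)\,dx\,dt$ depends only on $P_Jw(\tau)$. The elements of $L^\infty(E)$ with this last property thus form an infinite dimensional space. Those for which the integral vanishes for all $w$ have finite codimension in it. ∎

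Let $U_k\subset[0,1]$ be compact sets containing $0$ and $1$, and let $\ell_k:U_k\to\mathbb R$ be continuous. The non convex problem is (20), (21) with $g=0$ and the further constraint $u_k\in U_k$ a.e. on $Q_k$. The relaxed problem is that of subsection 2.3, with each $\ell_k$ replaced by its convex envelope $\ell_k^{**}$ on $[0,1]$.

**Theorem 3.2.** (a) *Conditions (Kal) and (Br) hold if and only if there are $T,r>0$ such that every $y_0$ with $\|y_0\|\le r$ is driven by (1) to $y(T)=0$ with controls $u_k$ which are characteristic functions of measurable subsets of $Q_k$.*

(b) *The non convex problem and the relaxed problem have the same infimum.*

(c) *Assume (Kal), and assume (22) for the relaxed problem. Then a feasible pair $(\bar y,\bar u)$ of the non convex problem is optimal if and only if there is $p\in C([0,T);H)$ satisfying (23), (24) with $U_k$ in place of $[0,1]$, and (25).*

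**Proof.** Assume (Kal) and (Br). By Theorem 2.5, small initial states are driven to $0$ by controls in $\mathcal U_{\rm ad}$. We apply Lemma 3.1 to each component, with $b=b_k$, $a=1_{Q_k}$ and $\theta=u_k$. Conversely, the property stated in (a) implies assertion (iii) of Theorem 2.5 by homogeneity. This proves (a).

Let $(y,u)$ be feasible for the relaxed problem. The set $\{v\in U_k:\ell_k(v)=\ell_k^{**}(v)\}$ is closed and contains $0$ and $1$. The function $\ell_k^{**}$ is continuous, and it is affine on each interval of the complement of this set. Let $v^-\le u_k\le v^+$ be the nearest points of the set on either side of $u_k(x,t)$. They are measurable functions on $Q_k$. For some measurable $\theta$ with values in $[0,1]$ we have
$$u_k=v^-+\theta a,\qquad \ell_k^{**}(u_k)=\ell_k(v^-)+\theta h_0,$$
where $a=v^+-v^-$ and $h_0=\ell_k(v^+)-\ell_k(v^-)$. We extend these functions by zero to $Q$.

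Apply Lemma 3.1 with $b=b_k$, with this $h_0$, and with $h_i=a\zeta_i$ for $1\le i\le r$, where $(\zeta_i)$ is an orthonormal basis of $L^2(Q)$. Setting $u_k^r=v^-+\theta'a$ for each $k$, we obtain a control $u^r$ with components in $U_k$ and with the same terminal state as $u$. Its control cost equals the relaxed control cost of $u$. As $r\to\infty$, the controls $u^r$ converge weakly to $u$, so their states converge to $y$ in $L^2(0,T;H)$. Since $\ell_k^{**}\le\ell_k$ on $U_k$, this proves (b).

By (b), an optimal pair of the non convex problem is optimal for the relaxed one, and it satisfies $\ell_k(\bar u_k)=\ell_k^{**}(\bar u_k)$ a.e. Let $p$ be given by Theorem 2.6. Almost everywhere on $Q_k$ and for all $v\in U_k$,
$$\ell_k(\bar u_k)+\bar u_k\,b_k\cdot p\le\ell_k^{**}(v)+v\,b_k\cdot p\le\ell_k(v)+v\,b_k\cdot p.$$
This proves the necessity in (c). The proof of sufficiency in Theorem 2.6 did not use the convexity of $\ell_k$ or of the control set, so it applies unchanged. ∎
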